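\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\title{The Exact Worst-Case Rate of Policy Mirror Descent\\ with Temporal Difference Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy mirror descent with one-step temporal difference evaluation (TD-PMD) was shown by Liu, Li and Wei to converge at the rate $O(1/T)$ for every constant step size $\eta$ and every initialization. We determine its worst-case rate exactly. The last policy satisfies
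\[
\|V^*-V^{\pi_T}\|_\infty\le\Big(\gamma\spn(V^*-V^0)+\frac{\|D^{\pi^*}_{\pi_0}\|_\infty}{\eta}\Big)\Big(\sum_{j=1}^T\frac{\gamma^{T-j}}{j}+\frac{\gamma^T}{1-\gamma}\Big),
\]
where $\spn$ is the span seminorm. For every $T$ and $\gamma$, the right-hand side is the supremum of the error over all MDPs and mirror maps. The coefficient of $1/T$ never exceeds the previous one, and its worst-case order over bounded initializations drops from $(1-\gamma)^{-3}$ to $(1-\gamma)^{-2}$. The bound is false for PMD with exact evaluation, whose error can be larger by a factor of order $1/(1-\gamma)$. For lazy MDPs, and for any MDP when the critic is damped, we further prove a tight $O(1/\sqrt T)$ rate for the normalized error that is uniform in $\gamma$. Last iterate rates for weakly communicating average-reward MDPs follow, with no mixing time or mismatch coefficient.
\end{abstract}

\section{Introduction}
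In reinforcement learning, an agent interacts with a Markov decision process (MDP) given by states $\calS$, actions $\calA$, a transition kernel $P$, a reward $r$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state a distribution $\pi(\cdot|s)$ in the simplex $\Delta(\calA)$. Its quality is measured by
\[
V^\pi(s)=\E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\ \pi\Big],
\]
and one seeks a policy whose value is close to $V^*=\max_\pi V^\pi$.

Policy mirror descent (PMD) \cite{Lan,Xiao} takes a Bregman proximal step at every state, in the direction of the action values of the current policy. TD-PMD \cite{Geist,LLW} avoids computing these values. It stores a critic $V^k$ and moves it by one Bellman backup per iteration:
\begin{equation}\label{eq:alg}
\begin{aligned}
Q^k(s,a)&=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}[V^k(s')],\\
\pi_{k+1}(\cdot|s)&=\operatorname*{arg\,max}_{p\in\Delta(\calA)}\big\{\eta\langle p,Q^k(s,\cdot)\rangle-D_h(p,\pi_k(\cdot|s))\big\},\\
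V^{k+1}(s)&=\calT^{\pi_{k+1}}V^k(s)=\langle\pi_{k+1}(\cdot|s),Q^k(s,\cdot)\rangle.
\end{aligned}
\end{equation}
Here $\eta>0$ is a constant step size and $D_h(p,p')=h(p)-h(p')-\langle\nabla h(p'),p-p'\rangle$. The choices $h(p)=\frac12\|p\|_2^2$ and $h(p)=\sum_ap_a\log p_a$ are called TD-PQA and TD-NPG.

\subsection{Motivation and contributions}
Let $\pi^*$ be an optimal policy and write
\[
H=\frac1{1-\gamma},\qquad D^{\pi}_{\pi'}(s)=D_h(\pi(\cdot|s),\pi'(\cdot|s)),\qquad \delta=\frac{\|D^{\pi^*}_{\pi_0}\|_\infty}{\eta}.
\]
For rewards in $[0,1]$, the main theorem of Liu, Li and Wei \cite{LLW} gives
\begin{equation}\label{eq:old}
\|V^*-V^{\pi_T}\|_\infty\le\frac{H\,(H+\|V^0\|_\infty+\kappa_0+\delta)}{T+1},\qquad
\kappa_0=H\max_s\,[V^0-\calT^{\pi_0}V^0]_+(s).
\end{equation}
Their proof lowers $V^0$ by the constant $\kappa_0$, which makes the critic monotone. This has a price. For $V^0$ with entries in $[0,H]$, the shift can be of order $H^2$, so that \eqref{eq:old} is of order $H^3/T$. Moreover, the bound does not become small when $V^0$ is close to $V^*$, and it is vacuous for $T+1\le H$. We therefore ask:
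\begin{quote}\it
What is the true worst-case error of TD-PMD after $T$ iterations, and what remains of its convergence as $\gamma\to1$?
\end{quote}
The answer is expressed through $\spn(x)=\max_sx(s)-\min_sx(s)$ and
\begin{equation}\label{eq:def}
B=\spn(V^*-V^0),\qquad R=\gamma B+\delta,\qquad
\Phi_T=\sum_{j=1}^T\frac{\gamma^{T-j}}{j},\qquad \Lambda_T=\Phi_T+\gamma^TH.
\end{equation}

\paragraph{Exact worst-case rate.} We prove that $\spn(V^*-V^T)\le R\Phi_T$ and $\|V^*-V^{\pi_T}\|_\infty\le R\Lambda_T$ (Theorem~\ref{thm:main}). Neither bound can be lowered, for any $T$, $\gamma$, $B\ge0$ and $\delta>0$ (Theorem~\ref{thm:tight}). Since $\Lambda_T\sim H/T$, the quantity $H+\|V^0\|_\infty+\kappa_0$ in the leading term of \eqref{eq:old} is replaced by $\gamma\spn(V^*-V^0)$.

\paragraph{Separation from PMD.} The bounds of \cite{LLW} put TD-PMD on a par with PMD. We exhibit MDPs on which, with the same initial policy and step size, TD-NPG has error $O(H/T)$ while NPG with exact evaluation has error $\Omega(H^2/T)$ (Theorem~\ref{thm:sep}).

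\paragraph{Discount-free convergence.} If every action leaves the state unchanged with probability at least $\theta$, then $(1-\gamma)\|V^*-V^{\pi_T}\|_\infty\le5R/\sqrt{\theta T}$ (Theorem~\ref{thm:lazy}), and the order $1/\sqrt T$ is optimal. Damping the critic gives this rate on every MDP. For weakly communicating average-reward MDPs we obtain $O(1/\sqrt T)$, and $O(\log T/T)$ when $T$ is known in advance (Theorem~\ref{thm:avg}).

\subsection{Related works}
\paragraph{Exact PMD.} The $O(1/T)$ rate for natural policy gradient (NPG) is due to \cite{AKLM}, and for general mirror maps to \cite{Lan,Xiao}. Lower bounds are given in \cite{JPR} for the linear rate of PMD, and in \cite{BK} for NPG with constant step size in finite-horizon MDPs. These works concern exact evaluation, where the values increase monotonically.

\paragraph{PMD with TD evaluation.} Iteration \eqref{eq:alg} belongs to the family of \cite{Geist}, where the average error is bounded. Variants whose backup contains a KL penalty are analyzed in \cite{DPP,Vieillard}. The closest works are \cite{LLW} and Jia and Lan \cite[Proposition~1]{JL}. The latter obtain a bound proportional to $\|V^*-V^0\|_\infty+\delta$, but for a pessimistic constant initialization that makes the critic monotone. Markovian data are treated in \cite{LCLW}. Regularized problems with arbitrary initialization are treated in \cite{CLSW}, using a potential that contains an analogue of $\kappa_0$. Table~\ref{tab} compares the bounds.

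\begin{table}[ht]
\centering
\caption{Bounds on $\|V^*-V^{\pi_T}\|_\infty$ under a constant step size.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Algorithm & Initial critic & Bound\\
\midrule
\cite{Xiao} & PMD & --- & $H(H+\delta)/(T+1)$\\
\cite{LLW} & TD-PMD & arbitrary & $H(H+\|V^0\|_\infty+\kappa_0+\delta)/(T+1)$\\
\cite{JL} & TD-PMD & pessimistic & $H(\|V^*-V^0\|_\infty+\delta)/T$\\
Theorem~\ref{thm:main} & TD-PMD & arbitrary & $R\Lambda_T\sim H(\gamma\spn(V^*-V^0)+\delta)/T$, exact\\
Theorem~\ref{thm:lazy} & TD-PMD, lazy MDP & arbitrary & $5HR/\sqrt{\theta T}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Average reward.} Recent rates for PMD in ergodic \cite{AE} and multichain \cite{LR26} MDPs involve distribution mismatch coefficients. Rates free of such constants are known for relaxed and anchored value iteration \cite{LR25,ZC}. The relaxed case rests on the $O(1/\sqrt T)$ theory of averaged nonexpansive maps \cite{BB,CSV}. That theory does not apply directly to \eqref{eq:alg}, because $V^{k+1}$ is not a function of $V^k$ alone.

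\paragraph{Borrowed techniques.} Invariance under constant shifts of the critic comes from \cite{LLW}. Using a past iterate as the comparator, and telescoping suffix averages, is the device of Shamir and Zhang \cite{SZ} for stochastic gradient descent. What we add is that these comparisons propagate through the Bellman recursion (Lemma~\ref{lem:window}). Chains with a tempting self-loop are classical hard instances for value iteration \cite{SL}, and chains that PMD repairs one state at a time appear in \cite{JPR}.

\subsection{Outline of this paper}
Section~\ref{sec:pre} rewrites TD-PMD in terms of errors. Section~\ref{sec:main} determines the worst-case rate, and Section~\ref{sec:free} gives the discount-free results. Section~\ref{sec:con} lists open problems. Proofs are collected in the appendices.

\section{Preliminary}\label{sec:pre}
\paragraph{Setting.} The sets $\calS$ and $\calA$ are finite. Rewards are arbitrary real numbers, except in comparisons with \eqref{eq:old}. The mirror map $h$ is of Legendre type and finite on $\Delta(\calA)$, and $\pi_0(\cdot|s)\in\operatorname{rint}\operatorname{dom}h$ for all $s$. We regard \eqref{eq:alg} as defining an infinite sequence. Vector inequalities are entrywise. For $f:\calS\times\calA\to\mathbb R$ let $f^\pi(s)=\sum_a\pi(a|s)f(s,a)$, and let $P^\pi$ be the state transition matrix of $\pi$. Thus $\calT^\pi V=r^\pi+\gamma P^\pi V$. We put $H_n=\sum_{t=0}^{n-1}\gamma^t$.

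\paragraph{Error form of TD-PMD.} Let $Q^*$ be the optimal action value, and define
\[
c(s,a)=V^*(s)-Q^*(s,a),\qquad \nu=\min_s\,[V^*-V^0](s),\qquad e_k=V^*-V^k-\gamma^k\nu\one.
\]
Set $q_k(s,a)=c(s,a)+\gamma\E_{s'\sim P(\cdot|s,a)}[e_k(s')]$. Then $q_k(s,a)=V^*(s)-\gamma^{k+1}\nu-Q^k(s,a)$. Terms that do not depend on $a$ have no effect on the proximal step, so \eqref{eq:alg} becomes
\begin{equation}\label{eq:err}
\pi_{k+1}(\cdot|s)=\operatorname*{arg\,min}_{p\in\Delta(\calA)}\big\{\eta\langle p,q_k(s,\cdot)\rangle+D_h(p,\pi_k(\cdot|s))\big\},\qquad
e_{k+1}=c^{\pi_{k+1}}+\gamma P^{\pi_{k+1}}e_k,
\end{equation}
where
\begin{equation}\label{eq:sign}
c\ge0,\qquad c^{\pi^*}=0,\qquad 0\le e_0\le B\one.
\end{equation}
In particular $e_k\ge0$ for all $k$. The sequence $e_k$ need not be monotone.

\section{Worst-Case Convergence of Exact TD-PMD}\label{sec:main}
This section has three parts.
\begin{itemize}
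\item The upper bound replaces monotonicity by an inequality for windows of consecutive iterates.
\item The lower bound uses pairs of twin states, which turn the error of the initial critic into a bias of the policy.
\item The comparison with PMD shows that the span bound is specific to the TD critic.
\end{itemize}

\subsection{Sublinear convergence}\label{sec:upper}
We begin with the cumulative error. This is the usual telescoping estimate (cf.\ \cite{LLW,JL}), applied to $e_k$.

\begin{lemma}\label{lem:sum}
For every $n\ge1$, $\sum_{k=1}^ne_k\le RH_n\one$.
\end{lemma}

To reach the last iterate, we measure how far the errors in a window exceed the error just before it:
\[
G_m(\ell)=\sum_{i=1}^{\ell}(e_{m+i}-e_m)\in\mathbb R^{|\calS|},\qquad m,\ell\ge0.
\]
The next lemma is the key step. A window can be slid back to time zero, gaining a factor $\gamma$ at each move.

\begin{lemma}[Window inequality]\label{lem:window}
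For all $m,\ell\ge0$,
\[
G_{m+1}(\ell)\le\gamma P^{\pi_{m+1}}G_m(\ell)\qquad\text{and}\qquad G_m(\ell)\le\gamma^mRH_\ell\one.
\]
\end{lemma}

Windows of length one link the critic to the value of the policy.

\begin{lemma}\label{lem:policy}
For every $T\ge1$, $V^*-V^{\pi_T}\le e_T+\gamma H\max_sG_{T-1}(1)(s)\,\one$.
\end{lemma}

\begin{theorem}[Sublinear convergence]\label{thm:main}
For every step size $\eta>0$, every initialization $\{V^0,\pi_0\}$ and every $T\ge1$, TD-PMD satisfies
\begin{align}
\|V^*-V^{\pi_T}\|_\infty&\le R\Lambda_T,\label{eq:mainpi}\\
\spn(V^*-V^T)&\le R\Phi_T,\label{eq:mainv}
\end{align}
and $\|V^*-V^T\|_\infty\le R\Phi_T+\gamma^T\|V^*-V^0\|_\infty$.
\end{theorem}

\begin{corollary}\label{cor:iter}
We have $T\Lambda_T\to H$ as $T\to\infty$, and for all $T\ge1$,
\begin{equation}\label{eq:simple}
\Lambda_T\le H\Big(\frac2T+\gamma^{T/2}\Big),\qquad \Phi_T\le\frac{H(1+\log T)}{T}.
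\end{equation}
Moreover, $\|V^*-V^{\pi_T}\|_\infty\le\varepsilon$ whenever $T\ge4HR/\varepsilon+2H\log H$.
\end{corollary}

These results are proved in Appendix~\ref{app:upper}.

\begin{remark}
Let $r\in[0,1]$. The vector $V^0-\kappa_0\one$ lies below its image under $\calT^{\pi_0}$, hence below $V^*$. Therefore $B\le H+\|V^0\|_\infty+\kappa_0$, and our leading coefficient $HR$ never exceeds the one in \eqref{eq:old}. For $0\le V^0\le H\one$ and $\delta=O(H)$, the iteration complexity improves from $O(H^3/\varepsilon)$ to $O(H^2/\varepsilon+H\log H)$. For $V^0=0$, the term $H^2/\varepsilon$ becomes $H\spn(V^*)/\varepsilon+H\log H$.
\end{remark}

\begin{remark}
During the initial phase in which $\gamma^TH$ is not yet small, \eqref{eq:old} can be below \eqref{eq:mainpi}, since it uses the extra information in $\kappa_0$. The same lemmas cover this case. Let $\beta=\max_sG_0(1)(s)$. Lemmas~\ref{lem:window} and~\ref{lem:policy} give $V^*-V^{\pi_T}\le e_k+\gamma^kH\beta\one$ for $0\le k\le T$. Averaging over $k$ with Lemma~\ref{lem:sum} yields
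\[
\|V^*-V^{\pi_T}\|_\infty\le\frac{H_{T+1}(B+H\beta)+H_T\delta}{T+1}.
\]
Since $V^1\ge\calT^{\pi_0}V^0$, we have $H\beta\le\kappa_0+\nu$. Also $B+\nu\le H+\|V^0\|_\infty$, so this estimate implies \eqref{eq:old}.
\end{remark}

\subsection{Tightness}\label{sec:tight}
In this subsection $\gamma\in(0,1)$, $T\ge1$, $B\ge0$ and $\delta>0$ are prescribed, and $R=\gamma B+\delta$. An \emph{instance} consists of an MDP with discount $\gamma$, a step size and an initialization such that $\spn(V^*-V^0)\le B$ and $\|D^{\pi^*}_{\pi_0}\|_\infty\le\eta\delta$.

\begin{theorem}[Exact worst case]\label{thm:tight}
The following suprema are over all instances with the stated mirror map.
\begin{enumerate}
\item[(a)] For three actions and $h(p)=p_1\log p_1+\frac12(p_2^2+p_3^2)$,
\[
\sup\|V^*-V^{\pi_T}\|_\infty=R\Lambda_T,\qquad \sup\,\spn(V^*-V^T)=R\Phi_T.
\]
\item[(b)] For TD-NPG with two actions,
\[
\frac{HR}{T}\le\sup\|V^*-V^{\pi_T}\|_\infty\le R\Lambda_T,\qquad \sup\,\spn(V^*-V^T)=R\Phi_T.
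\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:tight}, uses deterministic MDPs with at most $2T+2$ states and rewards in $[0,R]$. By (a), Theorem~\ref{thm:main} is the best bound in terms of $(\gamma,T,B,\delta)$ that holds for all mirror maps. By (b), the leading coefficient $HR$ is already exact for TD-NPG. The example showing this has rewards in $[0,1]$ once $T\ge R$.

\subsection{Separation between TD-PMD and PMD}\label{sec:sep}
NPG is the policy update of TD-NPG with $Q^k$ replaced by the true action value $Q^{\pi_k}$. Exact evaluation of a poor policy can introduce value differences of order $H$ even when $V^*$ is constant, and NPG remembers them.

\begin{theorem}\label{thm:sep}
Let $\gamma\in[1/2,1)$ and $T\ge H^2$. There exist an MDP with two actions and rewards in $[0,1]$, and an initial policy $\pi_0$, such that for every $\eta>0$,
\[
\text{NPG: }\ \|V^*-V^{\pi_T}\|_\infty\ge\frac{H^2}{200\,T},\qquad
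\text{TD-NPG with $V^0=0$: }\ \|V^*-V^{\pi_T}\|_\infty\le\frac{10H\log H}{\eta T}.
\]
\end{theorem}

See Appendix~\ref{app:sep} for the proof. For $\eta\ge\log H$ the two errors differ by a factor of at least $H/2000$.

\section{Discount-free convergence}\label{sec:free}
As $\gamma\to1$, the natural measure is the normalized error $(1-\gamma)\|V^*-V^{\pi_T}\|_\infty$. By Theorem~\ref{thm:tight} its worst case is at least $\gamma^TR$, so no rate holds uniformly in $\gamma$ without a further condition. We show that self-loops suffice. All proofs for this section are in Appendix~\ref{app:free}.

\subsection{Lazy MDPs and the damped critic}
For $\theta\in(0,1)$, call an MDP \emph{$\theta$-lazy} if $P(s|s,a)\ge\theta$ for all $(s,a)$. This requires neither irreducibility nor mixing. Using windows of all lengths at once, we can then improve the bound on windows of length one.

\begin{lemma}\label{lem:lazy}
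On a $\theta$-lazy MDP, $G_n(1)\le\dfrac{2\gamma^{n/2}R}{\sqrt{\theta n}}\one$ for every $n\ge1$.
\end{lemma}

\begin{theorem}[Discount-free rate]\label{thm:lazy}
On a $\theta$-lazy MDP, for every $\eta>0$, every initialization and every $T\ge2$, TD-PMD satisfies
\[
\|V^*-V^{\pi_T}\|_\infty\le R\Phi_T+\frac{2\gamma^{(T+1)/2}HR}{\sqrt{\theta(T-1)}},\qquad\text{and hence}\qquad
(1-\gamma)\|V^*-V^{\pi_T}\|_\infty\le\frac{5R}{\sqrt{\theta T}}.
\]
\end{theorem}

On a general MDP, laziness can be supplied by a critic learning rate $\alpha\in(0,1)$:
\begin{equation}\label{eq:damp}
V^{k+1}=(1-\alpha)V^k+\alpha\calT^{\pi_{k+1}}V^k.
\end{equation}

\begin{corollary}\label{cor:damp}
On any MDP, TD-PMD with the critic \eqref{eq:damp} satisfies, for $T\ge2$,
\[
(1-\gamma)\|V^*-V^{\pi_T}\|_\infty\le\frac{5(B+\alpha\delta)}{\alpha\sqrt{(1-\alpha)T}}.
\]
\end{corollary}

The order $1/\sqrt T$ in Theorem~\ref{thm:lazy} is optimal. The example adapts the shift operator used for averaged iterations \cite{CSV}.

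\begin{proposition}\label{prop:lower}
For every even $T\ge2$ and every $\gamma$ sufficiently close to $1$, there are a $\frac12$-lazy MDP, a step size and an initialization with $R>0$ for which TD-PQA has $(1-\gamma)\|V^*-V^{\pi_T}\|_\infty\ge R/(3\sqrt T)$.
\end{proposition}

\subsection{Average reward}
Let $\bar P^\pi$ be the Ces\`aro limit of the powers of $P^\pi$, and let $\rho^\pi=\bar P^\pi r^\pi$ be the gain vector. Assume that a scalar $\rho^*$ and a vector $v^*$ satisfy
\begin{equation}\label{eq:aoe}
\rho^*+v^*(s)=\max_a\big\{r(s,a)+\E_{s'\sim P(\cdot|s,a)}[v^*(s')]\big\},\qquad s\in\calS.
\end{equation}
Such a pair exists in every weakly communicating MDP, and $\rho^*$ is the optimal gain \cite[Chapters 8--9]{Puterman}. In this subsection, the policy $\pi^*$ in the definition of $\delta$ is one that attains the maxima in \eqref{eq:aoe}.

\begin{theorem}\label{thm:avg}
Assume \eqref{eq:aoe}, and let $\eta>0$ and $T\ge2$.
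\begin{enumerate}
\item[(a)] TD-PMD with $\gamma=1$, the critic \eqref{eq:damp} and any $V^0$ satisfies
\[
\|\rho^*\one-\rho^{\pi_T}\|_\infty\le\frac{2(\spn(v^*-V^0)+\alpha\delta)}{\alpha\sqrt{(1-\alpha)(T-1)}}.
\]
\item[(b)] TD-PMD \eqref{eq:alg} with $\gamma=1-(\log T)/T$ and $V^0=0$ satisfies
\[
\|\rho^*\one-\rho^{\pi_T}\|_\infty\le\frac{(3\spn(v^*)+\delta)(2+\log T)}{T}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) uses the standard reduction to a discounted problem \cite{WWY}. With \eqref{eq:old} in place of Theorem~\ref{thm:main}, that reduction gives $\spn(v^*)/H+(H+\delta)/(T+1)$, which is at best of order $1/\sqrt T$.
\end{remark}

\section{Conclusion and future work}\label{sec:con}
The worst-case error of TD-PMD with a constant step size is $R\Lambda_T$. The initial critic enters only through the span of its error, which separates TD-PMD from PMD and leads to guarantees that survive as $\gamma\to1$.

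Two questions remain open. For TD-NPG specifically, we have found the exact critic error, but only the leading term of the policy error. Also, our analysis assumes exact backups, and a version of the window inequality for sampled backups would be of interest.

\begin{thebibliography}{99}
\bibitem{AKLM} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22(98), 2021.
\bibitem{AE} E.~Arda and A.~Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.
\bibitem{DPP} M.~G. Azar, V.~G\'omez, and H.~J. Kappen. Dynamic policy programming. \emph{JMLR}, 13, 2012.
\bibitem{BB} J.-B. Baillon and R.~E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, 1996.
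\bibitem{BK} A.~Barua and S.~Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
\bibitem{CT} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3(3), 1993.
\bibitem{CLSW} Q.~Chen, W.~Li, Y.~Sun, and K.~Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.
\bibitem{CSV} R.~Cominetti, J.~A. Soto, and J.~Vaisman. On the rate of convergence of Krasnosel'skii--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199, 2014.
\bibitem{Geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.
\bibitem{JL} Z.~Jia and G.~Lan. Value mirror descent for reinforcement learning. arXiv:2604.06039, 2026.
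\bibitem{JPR} E.~Johnson, C.~Pike-Burke, and P.~Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In \emph{NeurIPS}, 2023.
\bibitem{Lan} G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Math. Program.}, 198, 2023.
\bibitem{LR25} J.~Lee and E.~K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
\bibitem{LR26} J.~Lee and E.~K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.
\bibitem{LCLW} W.~Li, H.~Chen, J.~Liu, and K.~Wei. Policy mirror descent with temporal difference learning: Sample complexity under online Markov data. arXiv:2512.24056.
\bibitem{LLW} J.~Liu, W.~Li, and K.~Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.
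\bibitem{Puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{SL} B.~Scherrer and B.~Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In \emph{NeurIPS}, 2012.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{Vieillard} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos, and M.~Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. In \emph{NeurIPS}, 2020.
\bibitem{WWY} J.~Wang, M.~Wang, and L.~F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
\bibitem{Xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 23(282), 2022.
\bibitem{ZC} M.~Zurek and Y.~Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
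\end{thebibliography}

\appendix

\section{Useful lemmas}
\begin{lemma}[Three-point descent \cite{CT,Xiao}]\label{lem:three}
Let $h$ be as in Section~\ref{sec:pre}, let $x\in\Delta(\calA)\cap\operatorname{rint}\operatorname{dom}h$ and $g\in\mathbb R^{|\calA|}$, and let $x^+$ minimize $\langle g,p\rangle+D_h(p,x)$ over $p\in\Delta(\calA)$. Then $x^+\in\operatorname{rint}\operatorname{dom}h$, and for all $p\in\Delta(\calA)$,
\[
\langle g,x^+-p\rangle\le D_h(p,x)-D_h(p,x^+)-D_h(x^+,x).
\]
\end{lemma}

\begin{lemma}\label{lem:regret}
For every policy $\pi$ and all $m,\ell\ge0$,
\[
\sum_{i=1}^{\ell}e_{m+i}\le\ell c^\pi+\gamma P^\pi\sum_{i=1}^{\ell}e_{m+i-1}+\frac1\eta D^\pi_{\pi_m}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:three} to \eqref{eq:err} with $g=\eta q_k(s,\cdot)$ and $p=\pi(\cdot|s)$. This gives $e_{k+1}-c^\pi-\gamma P^\pi e_k\le(D^\pi_{\pi_k}-D^\pi_{\pi_{k+1}})/\eta$. Sum over $k=m,\dots,m+\ell-1$ and drop the last divergence.
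\end{proof}

\section{Proofs for results in Section~\ref{sec:upper}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:sum}}
Let $S_n=\sum_{k=1}^ne_k$, with $S_0=0$. Lemma~\ref{lem:regret} with $\pi=\pi^*$ and $m=0$, together with \eqref{eq:sign}, gives
\[
S_n\le\gamma P^{\pi^*}(e_0+S_{n-1})+\delta\one\le R\one+\gamma P^{\pi^*}S_{n-1}.
\]
Since $H_n=1+\gamma H_{n-1}$, the claim follows by induction.\qed

\subsection{Proof of Lemma~\ref{lem:window}}
Use Lemma~\ref{lem:regret} with starting index $m+1$ and comparator $\pi=\pi_{m+1}$. The divergence term vanishes, so
\[
\sum_{i=1}^\ell e_{m+1+i}\le\ell c^{\pi_{m+1}}+\gamma P^{\pi_{m+1}}\sum_{i=1}^\ell e_{m+i}.
\]
Subtracting the identity $\ell e_{m+1}=\ell c^{\pi_{m+1}}+\ell\gamma P^{\pi_{m+1}}e_m$ proves the first inequality. By Lemma~\ref{lem:sum} and $e_0\ge0$, we have $G_0(\ell)\le RH_\ell\one$. The second inequality follows by induction on $m$.\qed

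\subsection{Proof of Lemma~\ref{lem:policy}}
The vector $L=V^*-V^{\pi_T}$ satisfies $L=c^{\pi_T}+\gamma P^{\pi_T}L$. Subtracting \eqref{eq:err} gives
\[
L-e_T=\gamma P^{\pi_T}(L-e_{T-1})=\gamma P^{\pi_T}(L-e_T)+\gamma P^{\pi_T}G_{T-1}(1).
\]
Hence $M=\max_s[L-e_T](s)$ obeys $M\le\gamma M+\gamma\max_sG_{T-1}(1)(s)$, which is the claim.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
For $1\le\ell\le T$ let $A_\ell=\frac1\ell\sum_{k=T-\ell+1}^Te_k$. Then $A_1=e_T$, and for $\ell<T$,
\[
A_\ell-A_{\ell+1}=\frac{A_\ell-e_{T-\ell}}{\ell+1}=\frac{G_{T-\ell}(\ell)}{\ell(\ell+1)}.
\]
Sum over $\ell$, apply Lemmas~\ref{lem:sum} and~\ref{lem:window}, and use $\gamma^{T-\ell}H_\ell=\sum_{j=1}^\ell\gamma^{T-j}$. For every $s$,
\[
e_T(s)\le\frac{RH_T}{T}+\sum_{\ell=1}^{T-1}\frac{R\gamma^{T-\ell}H_\ell}{\ell(\ell+1)}
=R\sum_{j=1}^T\gamma^{T-j}\Big(\frac1T+\sum_{\ell=j}^{T-1}\frac1{\ell(\ell+1)}\Big)=R\Phi_T.
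\]
Thus
\begin{equation}\label{eq:eT}
0\le e_T\le R\Phi_T\one.
\end{equation}
Both bounds on $V^*-V^T=e_T+\gamma^T\nu\one$ follow. Lemma~\ref{lem:window} gives $G_{T-1}(1)\le\gamma^{T-1}R\one$, so Lemma~\ref{lem:policy} yields $0\le V^*-V^{\pi_T}\le R(\Phi_T+\gamma^TH)\one$.\qed

\subsection{Proof of Corollary~\ref{cor:iter}}
Write $\Lambda_T=\sum_{t\ge0}\gamma^t/\max\{T-t,1\}$. Since $T/\max\{T-t,1\}\le t+1$, dominated convergence gives $T\Lambda_T\to H$. Splitting the sum at $t=T/2$ gives the first bound in \eqref{eq:simple}. The sequences $\gamma^{T-j}$ and $1/j$ are oppositely ordered, so Chebyshev's sum inequality gives $\Phi_T\le\frac{H_T}{T}\sum_{j\le T}\frac1j$, and the second bound follows. For $T\ge4HR/\varepsilon+2H\log H$, we have $2HR/T\le\varepsilon/2$ and
\[
RH\gamma^{T/2}\le RH\exp(-T/(2H))\le R\exp(-2R/\varepsilon)\le\varepsilon/2.
\]
Now apply \eqref{eq:mainpi}.\qed

\section{Proofs for results in Sections~\ref{sec:tight} and~\ref{sec:sep}}\label{app:ex}
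Each example is described by costs $c\ge0$ with $c(\cdot,1)=0$, and the reward is a constant minus $c$. Then $V^*$ is constant, the policy $\pi^*$ that always takes action $1$ is optimal, and $c$ is the function of Section~\ref{sec:pre}. Any vector $e_0\ge0$ with minimum zero is realized by $V^0=V^*-e_0$.

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
The upper bounds are Theorem~\ref{thm:main}. Fix $R'\in(0,R)$. For $0\le k\le j\le T$ put
\[
y_k(j)=R'\sum_{t=0}^{k-1}\frac{\gamma^t}{j-t},\qquad\text{so that}\qquad y_0(j)=0,\quad y_k(j)=\frac{R'}{j}+\gamma y_{k-1}(j-1)\ \ (k\ge1).
\]
Let $z_0=0$ and $z_k=y_k(T)-\gamma y_{k-1}(T)$ for $1\le k\le T$. Then $z_1=R'/T>0$, and for $1\le k<T$,
\[
z_{k+1}-z_k=R'\gamma^k\Big(\frac1{T-k}-\frac1{T-k+1}\Big)>0.
\]
Furthermore,
\begin{equation}\label{eq:z}
y_T(T)=R'\Phi_T,\qquad Hz_T=y_T(T)+\gamma H\big(y_T(T)-y_{T-1}(T)\big)=R'\Lambda_T.
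\end{equation}
In particular $z_T\le R'$. Fix $c^\circ\in(z_{T-1},z_T)$.

\paragraph{The instance for (a).} The states are $(j,b)$ with level $0\le j\le T$ and $b\in\{0,1\}$. At level $0$, all actions cost $0$ and lead to $(0,0)$. At $(j,b)$ with $j\ge1$:
\begin{itemize}
\item action $1$ costs $0$ and leads to $(j-1,1)$;
\item action $2$ costs $R'/j$ and leads to $(j-1,0)$;
\item action $3$ is a copy of action $2$ if $j<T$, while for $j=T$ it costs $c^\circ$ and leads to $(T,0)$.
\end{itemize}
Take $e_0(j,b)=bB$ and $\pi_0(\cdot|s)=(w,\frac{1-w}2,\frac{1-w}2)$ with $w=\exp(-\eta\delta)$. The map $h$ is of Legendre type on $[0,\infty)\times\mathbb R^2$, and
\[
D^{\pi^*}_{\pi_0}(s)=\log(1/w)-(1-w)+(1-w)^2/4\le\eta\delta.
\]
So this is an instance for every $\eta$. All limits below are as $\eta\to\infty$. Note that $e_k$ and $q_k$ are bounded uniformly in $\eta$.

\paragraph{1. The proximal step.} Fix a state and write $p'=\pi_k(\cdot|s)$, $p=\pi_{k+1}(\cdot|s)$ and $q=q_k(s,\cdot)$. We have $p_1>0$. The optimality conditions give a multiplier $\mu$ with $\eta q(1)+\log(p_1/p_1')=\mu$ and $\eta q(a)+p_a-p'_a\ge\mu$ for $a=2,3$, with equality if $p_a>0$. Consequently,
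\begin{gather}
\log p_1\le\log p_1'+\eta(q(2)-q(1))+1,\label{eq:kkt1}\\
\{a,a'\}=\{2,3\}\ \text{ and }\ \eta(q(a)-q(a'))>2\quad\Longrightarrow\quad p_a=0.\label{eq:kkt2}
\end{gather}

\paragraph{2. Level $j$ avoids the optimal action up to time $j$.} The twins $(j,0)$ and $(j,1)$ share their costs, transitions and initial policy. They therefore have the same $q_k$ and $\pi_k$ for all $k$, and the same $e_k$ for $k\ge1$. Hence, at a state $s$ of level $j\ge1$,
\[
q_k(s,2)-q_k(s,1)=\begin{cases}R'/j-\gamma B,&k=0,\\ R'/j,&k\ge1.\end{cases}
\]
Summing \eqref{eq:kkt1}, for $1\le k\le j$ we get
\[
\log\pi_k(1|s)\le-\eta\delta+\eta(kR'/j-\gamma B)+k\le T-\eta(R-R').
\]
Thus $\pi_k(1|s)\to0$.

\paragraph{3. The levels below $T$.} For $1\le k\le j<T$, actions $2$ and $3$ coincide, so Step 2 gives $e_k(j,0)=R'/j+\gamma e_{k-1}(j-1,0)+o(1)$. By induction on $k$, $e_k(j,0)\to y_k(j)$ for $0\le k\le j<T$. At $\bar s=(T,0)$ it follows that $q_{k-1}(\bar s,2)\to y_k(T)$ for $1\le k\le T$.

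\paragraph{4. The top level.} Suppose that $e_{k-1}(\bar s)\to y_{k-1}(T)$, which holds for $k=1$. Then
\[
q_{k-1}(\bar s,3)-q_{k-1}(\bar s,2)\to c^\circ-z_k.
\]
If $k<T$, this limit is positive. By \eqref{eq:kkt2} and Step 2, $\pi_k(2|\bar s)\to1$, so $e_k(\bar s)\to y_k(T)$ and the induction continues. At $k=T$ the limit is negative. Hence $\pi_T(3|\bar s)\to1$ and $e_T(\bar s)\to c^\circ+\gamma y_{T-1}(T)$.

The vector $L=V^*-V^{\pi_T}\ge0$ satisfies $L(\bar s)\ge\pi_T(3|\bar s)(c^\circ+\gamma L(\bar s))$. Also $e_T(0,0)=0$. Therefore
\[
\liminf_{\eta\to\infty}\|V^*-V^{\pi_T}\|_\infty\ge Hc^\circ,\qquad
\liminf_{\eta\to\infty}\spn(V^*-V^T)\ge c^\circ+\gamma y_{T-1}(T).
\]
Let $c^\circ\uparrow z_T$, use \eqref{eq:z}, and let $R'\uparrow R$. This proves (a).

\paragraph{Proof of (b).} Delete action $3$ and take $\pi_0(\cdot|s)=(w,1-w)$, so that $D^{\pi^*}_{\pi_0}(s)=\eta\delta$. Under TD-NPG, the log-odds of action $1$ change by exactly $\eta(q_k(s,2)-q_k(s,1))$ per step. At level $j$ and time $1\le k\le j$, they are at most
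\begin{equation}\label{eq:odds}
-\log(1-w)-\eta(R-R'),
\end{equation}
which tends to $-\infty$. Step 3 now applies to all levels, so $e_T(T,0)\to R'\Phi_T$, while $e_T(0,0)=0$.

For the policy error, use two states $b\in\{0,1\}$ with $e_0(b)=bB$ and the same $\pi_0$. From either state, action $1$ costs $0$ and leads to state $1$, and action $2$ costs $R'/T$ and leads to state $0$. The two states are twins, so the log-odds at time $T$ equal \eqref{eq:odds}. Hence $\|V^*-V^{\pi_T}\|_\infty\to HR'/T$. Let $R'\uparrow R$ in both examples.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
Let $N=\lceil H/2\rceil$ and $\epsilon=H^2/(128T)$. The states are $0,1,\dots,N$ and $\bar s$, and the reward is $1-c$. State $0$ is absorbing with zero cost. At $i\in\{1,\dots,N\}$, action $1$ leads to $i-1$, and action $2$ costs $\gamma^{2i}$ and stays at $i$. At $\bar s$, action $1$ leads to $N$, and action $2$ costs $\epsilon$ and leads to $0$. Set $\pi_0(1|s)=H^{-2}$ for all $s$.

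\paragraph{TD-NPG.} Here $B=0$ and $R=2(\log H)/\eta$. Since $H\le\sqrt T$, we have $T\gamma^{T/2}\le T\exp(-\sqrt T/2)<3$. So $\Lambda_T\le5H/T$ by \eqref{eq:simple}, and Theorem~\ref{thm:main} gives the upper bound.

\paragraph{NPG.} Let $L_k=V^*-V^{\pi_k}\ge0$, fix $i\in\{1,\dots,N\}$, and put $p=\pi_k(1|i)\in(0,1)$. The Bellman equation reads
\begin{equation}\label{eq:bell}
L_k(i)=p\,\gamma L_k(i-1)+(1-p)\big(\gamma^{2i}+\gamma L_k(i)\big).
\end{equation}
Equivalently,
\begin{equation}\label{eq:conv}
L_k(i)=\omega\,\gamma L_k(i-1)+(1-\omega)H\gamma^{2i},\qquad \omega=\frac{p}{1-\gamma(1-p)}\le\min\{1,pH\}.
\end{equation}
In particular, $p\le H^{-2}$ implies $L_k(i)\ge H\gamma^{2i+1}$.

We claim that $\pi_k(1|i)\le H^{-2}$ whenever $k<i\le N$. This holds for $k=0$. Assume it for $k$, and let $i>k+1$. Then $\gamma L_k(i-1)\ge H\gamma^{2i}$, so \eqref{eq:conv} gives $L_k(i)\le\gamma L_k(i-1)$. By \eqref{eq:bell}, $\gamma^{2i}+\gamma L_k(i)\le\gamma L_k(i-1)$, that is, $Q^{\pi_k}(i,2)\ge Q^{\pi_k}(i,1)$. Hence $\pi_{k+1}(1|i)\le\pi_k(1|i)\le H^{-2}$, proving the claim.

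We have $2N+2\le H+4$, $\gamma^H\ge1/4$ and $\gamma^4\ge1/16$. Thus $\gamma L_k(N)\ge H\gamma^{2N+2}\ge H/64$ for $0\le k<N$. Since $T\ge N$,
\[
\sum_{k=0}^{T-1}\big[Q^{\pi_k}(\bar s,1)-Q^{\pi_k}(\bar s,2)\big]=T\epsilon-\sum_{k=0}^{T-1}\gamma L_k(N)\le\frac{H^2}{128}-\frac{NH}{64}\le0.
\]
Therefore $\pi_T(1|\bar s)\le\pi_0(1|\bar s)\le1/4$, and $L_T(\bar s)\ge3\epsilon/4\ge H^2/(200T)$.\qed

\section{Proofs for results in Section~\ref{sec:free}}\label{app:free}
\subsection{Proof of Lemma~\ref{lem:lazy}}
If $R=0$, the claim follows from Lemma~\ref{lem:window}. Assume $R>0$ and fix $\lambda>0$. Let $x_k=e_k-\lambda k\one$ and
\[
F_m(\ell)=\sum_{i=1}^\ell(x_{m+i}-x_m)=G_m(\ell)-\frac{\lambda\ell(\ell+1)}2\one.
\]
Lemma~\ref{lem:window} and $\gamma\le1$ give
\begin{equation}\label{eq:F}
F_{m+1}(\ell)\le\gamma P^{\pi_{m+1}}F_m(\ell),\qquad F_m(\ell)\le\Big(R\ell-\frac{\lambda\ell^2}{2}\Big)\one.
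\end{equation}
Define, entrywise,
\[
\Psi_m=\max_{\ell\ge0}F_m(\ell),\qquad u_m=[F_m(1)]_+.
\]
By \eqref{eq:F} and $F_m(0)=0$, the maximum is attained, $0\le\Psi_m\le\frac{R^2}{2\lambda}\one$, and $0\le u_m\le R\one$.

\paragraph{1. A self-loop lowers $\Psi$.} Fix $m$ and $s$, and let $\ell$ maximize $F_{m+1}(\ell)(s)$. Then $x_{m+1+\ell}(s)\ge x_{m+1}(s)$. This is trivial for $\ell=0$, and otherwise it is the inequality $F_{m+1}(\ell)(s)\ge F_{m+1}(\ell-1)(s)$. Hence
\[
[F_m(\ell+1)-F_m(\ell)](s)=x_{m+1+\ell}(s)-x_m(s)\ge F_m(1)(s).
\]
Both $F_m(\ell)$ and $F_m(\ell+1)$ are at most $\Psi_m$, so $F_m(\ell)(s)\le\Psi_m(s)-u_m(s)$.

Write $P^{\pi_{m+1}}=\theta I+K$, where $K$ is nonnegative with row sums $1-\theta$. Applying \eqref{eq:F} at each state with its maximizing $\ell$, and also with $\ell=1$, gives
\begin{equation}\label{eq:Psi}
\Psi_{m+1}\le\gamma\big[\theta(\Psi_m-u_m)+K\Psi_m\big],\qquad u_{m+1}\le\gamma\big[\theta u_m+Ku_m\big].
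\end{equation}

\paragraph{2. Counting self-loops.} For real $b\ge0$ let $f_m(b)=\max_s[\Psi_m+bu_m](s)$. By \eqref{eq:Psi} and $u_m\ge0$,
\[
f_{m+1}(b)\le\gamma\big[\theta f_m((b-1)_+)+(1-\theta)f_m(b)\big].
\]
By induction, with $X\sim\mathrm{Binomial}(n,\theta)$,
\[
f_n(b)\le\gamma^n\,\E f_0((b-X)_+)\le\gamma^n\Big(\frac{R^2}{2\lambda}+R\,\E(b-X)_+\Big).
\]
Take $b=\theta n=\E X$. Then $\E(b-X)_+=\frac12\E|X-b|\le\frac12\sqrt b$. Since $b\,(G_n(1)(s)-\lambda)\le f_n(b)$, we obtain
\[
G_n(1)(s)\le\lambda+\frac{\gamma^nR^2}{2\lambda b}+\frac{\gamma^nR}{2\sqrt b}.
\]
For $\lambda=\gamma^{n/2}R/\sqrt b$, the right-hand side is at most $2\lambda$.\qed

\subsection{Proofs of Theorem~\ref{thm:lazy} and Corollary~\ref{cor:damp}}
The first bound of the theorem combines Lemma~\ref{lem:policy}, \eqref{eq:eT}, and Lemma~\ref{lem:lazy} with $n=T-1$. For the second, use \eqref{eq:simple}, $1+\log T\le2\sqrt T$, $T-1\ge T/2$ and $2+2\sqrt2\le5$.

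For the corollary we use the classical aperiodicity transformation \cite[Section 8.5.4]{Puterman}. Define
\begin{equation}\label{eq:aper}
\gamma'=1-\alpha+\alpha\gamma,\qquad r'=\alpha r,\qquad \gamma'P'(s'|s,a)=(1-\alpha)\mathbb I\{s'=s\}+\alpha\gamma P(s'|s,a).
\end{equation}
This MDP is $(1-\alpha)$-lazy. Its Bellman operators are $(1-\alpha)I+\alpha\calT^\pi$, so it has the same value functions. The action values it induces from $V^k$ are $(1-\alpha)V^k(s)+\alpha Q^k(s,a)$. Hence \eqref{eq:alg} on this MDP with step size $\eta/\alpha$ produces exactly the iterates of the damped method. Apply Theorem~\ref{thm:lazy}, noting that $1-\gamma'=\alpha(1-\gamma)$ and that $R$ becomes $\gamma'B+\alpha\delta\le B+\alpha\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
We use the conventions of Appendix~\ref{app:ex}. Let $T=2n$ and $J=n+1$. The states are $0,\dots,J$, and $0$ is absorbing. At $j\ge1$, action $1$ moves to $j-1$ or stays at $j$, each with probability $\frac12$. Action $2$ is a copy of action $1$, except at $J$, where it costs $c^\circ$ and stays at $J$. Let $e_0$ be the indicator of state $0$, and let $\pi_0=\pi^*$. Then $R=\gamma$.

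Let $\tau$ be the hitting time of $0$ from $J$ under $\pi^*$, so that $\Pr(\tau=k)=\binom{k-1}{n}2^{-k}$. This probability vanishes for $k\le n$. It increases strictly on $n+1\le k\le2n$, since the ratio of consecutive terms is $k/(2(k-n))$. Moreover,
\[
\Pr(\tau=T)=\frac12\binom{2n}{n}4^{-n}\ge\frac1{\sqrt{8T}}.
\]
Put $z_k=\gamma^k\Pr(\tau=k)$. For $\gamma$ close to $1$ we can choose $c^\circ$ with
\[
\max\Big\{z_1,\dots,z_{T-1},\frac1{3\sqrt T}\Big\}<c^\circ<z_T.
\]
As long as $\pi_1,\dots,\pi_{k-1}$ take action $1$ at $J$, we have $e_{k-1}(J)=\gamma^{k-1}\Pr(\tau\le k-1)$ and $q_{k-1}(J,1)=\gamma^k\Pr(\tau\le k)$. Then $q_{k-1}(J,1)-q_{k-1}(J,2)=z_k-c^\circ$, and TD-PQA sets $\pi_k(2|J)$ to the projection of $\eta(z_k-c^\circ)/2$ onto $[0,1]$. By induction $\pi_k(2|J)=0$ for $k<T$. If $\eta\ge2/(z_T-c^\circ)$, then $\pi_T(2|J)=1$, and $(1-\gamma)[V^*-V^{\pi_T}](J)=c^\circ\ge R/(3\sqrt T)$.\qed

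\subsection{Proof of Theorem~\ref{thm:avg}}
\paragraph{(a)} First consider \eqref{eq:alg} with $\gamma=1$ on a $\theta$-lazy MDP. Define
\[
c(s,a)=\rho^*+v^*(s)-r(s,a)-\E_{s'\sim P(\cdot|s,a)}[v^*(s')],\qquad e_k=v^*-V^k+(k\rho^*-\nu)\one,
\]
where $\nu=\min_s[v^*-V^0](s)$. Then \eqref{eq:err} and \eqref{eq:sign} hold with $\gamma=1$ and $B=\spn(v^*-V^0)$. The proofs of Lemmas~\ref{lem:regret}, \ref{lem:sum}, \ref{lem:window} and~\ref{lem:lazy} use only these relations and $\gamma\le1$, so they remain valid, with $H_n=n$.

Let $\bar P=\bar P^{\pi_T}$. Since $\bar PP^{\pi_T}=\bar P$,
\[
0\le\rho^*\one-\rho^{\pi_T}=\bar Pc^{\pi_T}=\bar P(e_T-P^{\pi_T}e_{T-1})=\bar PG_{T-1}(1)\le\frac{2(B+\delta)}{\sqrt{\theta(T-1)}}\one.
\]
Apply this to the MDP \eqref{eq:aper} with $\gamma=1$ and step size $\eta/\alpha$. It has $\theta=1-\alpha$ and the same $v^*$, while all gains and $\delta$ are multiplied by $\alpha$. This proves (a).

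\paragraph{(b)} Let $\calT=\max_\pi\calT^\pi$ be the discounted optimal Bellman operator, and set
\[
V_-=v^*+\big(H\rho^*-\max_sv^*(s)\big)\one,\qquad V_+=v^*+\big(H\rho^*-\min_sv^*(s)\big)\one.
\]
Since $V_--H\rho^*\one\le0\le V_+-H\rho^*\one$, equation \eqref{eq:aoe} gives $\calT V_-\ge V_-$ and $\calT V_+\le V_+$. Hence $V_-\le V^*\le V_+$. It follows that $\|V^*-H\rho^*\one\|_\infty\le\spn(v^*)$ and $R\le2\spn(v^*)+\delta$.

Multiplying the Bellman equation of $\pi_T$ by $\bar P^{\pi_T}$ gives $\rho^{\pi_T}=(1-\gamma)\bar P^{\pi_T}V^{\pi_T}$. By Theorem~\ref{thm:main}, \eqref{eq:simple} and $\gamma^T\le1/T$, for every $s$,
\[
0\le\rho^*-\rho^{\pi_T}(s)\le(1-\gamma)\big(\spn(v^*)+R\Lambda_T\big)\le\frac{\spn(v^*)\log T+R\,(2+\log T)}{T}.
\]
Substituting the bound on $R$ proves (b).\qed

\end{document}
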